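\documentclass[twocolumn,pre]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\asconv}{\overset{\text{a.s.}}{\longrightarrow}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bDelta}{\mathbf{\Delta}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{An Elementary Proof of the Universal Phase Transition for the Spectral Modularity Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Chen and Hero [Phys. Rev. E 91, 032804 (2015)] on the spectral modularity method under a two-community stochastic block model. The theorem places a phase transition at inter-community edge probability $p^*=\sqrt{p_1p_2}$, where $p_1$ and $p_2$ are the within-community probabilities, whatever the ratio of the community sizes. The threshold and the limiting modularity are read off from a $2\times2$ determinant. Below the threshold, two steps of the power method show that the leading eigenvector converges entry by entry. Above it, a positivity argument shows that the sum of its entries over each community tends to zero, with no normalization. The probability needed is limited to scalar tail bounds and counting walks of fixed length.
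\end{abstract}

\maketitle

\section{Introduction}

Newman's spectral modularity method \cite{Newman06a,Newman06b} divides a network into two communities using a single eigenvector. Chen and Hero \cite{ChenHero} found that under a stochastic block model it passes abruptly from success to failure as the communities become more strongly connected, at a threshold that is independent of their sizes. This paper proves their theorem from first principles.

Let $\bA$ be the adjacency matrix of a simple graph on $n$ nodes, $\bone_n$ the vector of ones, and $\bd=\bA\bone_n$ the vector of degrees. The modularity matrix $\bB=\bA-\bd\bd^T/(\bone_n^T\bd)$ annihilates $\bone_n$, and its leading nontrivial eigenvalue is
\begin{align}
\label{eq_def}
\lambda=\max_{\bx^T\bx=1,~\bx^T\bone_n=0}\bx^T\bB\bx .
\end{align}
Let $\by$ be any maximizer, so that $\bB\by=\lambda\by$. The method groups the nodes by the signs of the entries of $\by$, or by K-means clustering of these entries.

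In the block model \cite{Holland83}, the nodes form communities $V_1$ and $V_2$ of sizes $n_1$ and $n_2$. Edges appear independently, with probability $p_i$ inside $V_i$ and probability $p$ between $V_1$ and $V_2$. The numbers $p_1,p_2,p\in[0,1]$ are fixed and not all zero, and $n\to\infty$ with $n_1/n_2\to c\in(0,\infty)$. Write $\by_i$ for the restriction of $\by$ to $V_i$, and put $p^*=\sqrt{p_1p_2}$. The theorem has three parts. For every $p$,
\begin{align}
\label{eq_value}
\frac{\lambda}{n}\asconv\frac{\max\{p_1p_2-p^2,\,0\}}{cp_1+2p+p_2/c}.
\end{align}
In the sub-critical regime $p<p^*$, with the sign of $\by$ chosen suitably,
\begin{align}
\label{eq_sub}
\sqrt{\frac{nn_1}{n_2}}\,\by_1\asconv\bone_{n_1},\qquad
\sqrt{\frac{nn_2}{n_1}}\,\by_2\asconv-\bone_{n_2},
\end{align}
which we prove uniformly over all entries. In the super-critical regime $p>p^*$,
\begin{align}
\label{eq_super}
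\by_1^T\bone_{n_1}\asconv0,\qquad \by_2^T\bone_{n_2}\asconv0 .
\end{align}

The same threshold arises from the consistency of modularity maximization \cite{Zhao12} and from the spectra of modular networks \cite{Peixoto13}. The derivation in \cite{ChenHero} expresses $\bB$ through the modularity matrices of the two communities, takes limits in the Lagrange equations for (\ref{eq_def}), and identifies $\by$ by letting $p$ vary. It invokes theorems of Lata{\l}a, of Talagrand, and of Benaych-Georges and Nadakuditi. Chen and Wu \cite{ChenWu} treat the normalized Laplacian along similar lines.

The standard approach today compares a random matrix with a low-rank mean. Nadakuditi and Newman \cite{Nadakuditi12} did so for the modularity matrix of two identical communities, and Fasino and Tudisco \cite[Theorem~5.4]{Fasino18} computed the spectrum of the averaged modularity matrix of a general block model. A norm bound and the Davis--Kahan theorem, used as in \cite{Lei15}, then give (\ref{eq_sub}) only in mean square, and bound the sums in (\ref{eq_super}) only by $O(1)$. Entrywise control is usually obtained by leave-one-out arguments \cite{Abbe20} or Neumann series \cite{Eldridge17}. The usual tool for finer overlaps with an eigenvector that has no macroscopic spectral gap is an isotropic local law \cite{Knowles13}.

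Our proof starts from the same low-rank comparison but needs none of these tools. For (\ref{eq_sub}) we borrow Mitra's idea \cite{Mitra09} of applying powers of the matrix to the expected eigenvector, and two powers suffice. For (\ref{eq_super}) we use the principle that the spectrum of a random matrix, seen from a fixed direction, resembles its empirical spectrum (see \cite{Bai07}). The weak form needed here follows from a short count of walks. The new step is to combine it with the maximality of $\by$, so that neither the limiting spectrum of the noise nor the position of its edge has to be found.

Chen and Hero also remark that the transition persists for edge probabilities of order $n^{-\epsilon}$, $0<\epsilon<1$. Our argument covers probabilities $n^{-\epsilon}p_1$, $n^{-\epsilon}p_2$, $n^{-\epsilon}p$ at the same time. For this extension it gives (\ref{eq_value}) for $\lambda/n^{1-\epsilon}$, (\ref{eq_sub}) unchanged, and (\ref{eq_super}) in the weaker, normalized form $\by_i^T\bone_{n_i}/\sqrt n\to0$.

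\section{Phase Transition Analysis}

Multiply the three edge probabilities by $n^{-\epsilon}$, where $0\le\epsilon<1$, and put $N=n^{1-\epsilon}$. The theorem itself is the case $\epsilon=0$, $N=n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector.

Let $S$ be the plane of vectors that are constant on each community. It has the orthonormal basis
\begin{align*}
\be=\frac{\bone_n}{\sqrt n},\qquad
\bu=\frac1{\sqrt n}\begin{bmatrix}\sqrt{n_2/n_1}\,\bone_{n_1}\\[2pt]-\sqrt{n_1/n_2}\,\bone_{n_2}\end{bmatrix}.
\end{align*}
In this notation (\ref{eq_sub}) says that $\|\by-\bu\|_\infty=o(n^{-1/2})$. Since $\by_1^T\bone_{n_1}=-\by_2^T\bone_{n_2}=\sqrt{n_1n_2/n}\;\bu^T\by$, (\ref{eq_super}) says that $\bu^T\by=o(n^{-1/2})$.

Write $\bA=\bM+\bW$, where $\bM$ is the block-constant matrix of edge probabilities, diagonal included. Almost surely,
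\begin{gather}
\label{eq_norm}
\|\bW\|=O(N^{2/3}),\quad\text{and }\|\bW\|=O(\sqrt n)\text{ if }\epsilon=0,\\
\label{eq_degree}
\|\bW\be\|_\infty+\|\bW\bu\|_\infty=o(N/\sqrt n).
\end{gather}
These standard bounds are proved in Appendix \ref{app_conc}. All estimates below hold almost surely for large $n$.

\emph{The threshold.} We have $\bB=F(\bA)$, where
\begin{align*}
F(\bX)=\bX-\frac{(\bX\be)(\bX\be)^T}{\be^T\bX\be}.
\end{align*}
The symmetric matrix $F(\bM)$ annihilates both $\be$ and $S^\perp$, so it equals $\theta\bu\bu^T$ with $\theta=\bu^TF(\bM)\bu$. In the basis $\be,\bu$ this number is $\det(\bM|_S)/\be^T\bM\be$. In the basis of community indicators the determinant is $n^{-2\epsilon}n_1n_2(p_1p_2-p^2)$. Hence
\begin{align}
\label{eq_theta}
\theta=\frac{\det(\bM|_S)}{\be^T\bM\be}
=N\,\frac{p_1p_2-p^2}{\frac{n_1}{n_2}p_1+2p+\frac{n_2}{n_1}p_2}.
\end{align}
Both $\|\bM\be\|$ and $\be^T\bM\be$ have exact order $N$. Replacing $\bM$ by $\bA$ moves $\bM\be$ and $\be^T\bM\be$ by at most $\|\bW\|=o(N)$. Therefore
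\begin{align}
\label{eq_rankone}
\bB=\theta\bu\bu^T+\bR,\qquad\|\bR\|=O(\|\bW\|).
\end{align}
By Weyl's inequality, the ordered eigenvalues of $\bB$ on $\be^\perp$ lie within $\|\bR\|$ of those of $\theta\bu\bu^T$, which are $\theta$ and zeros. So
\begin{align}
\label{eq_weyl}
\lambda=\max\{\theta,0\}+O(\|\bW\|),
\end{align}
and (\ref{eq_value}) follows from (\ref{eq_theta}).

The eigenvector equation now reads
\begin{align*}
\theta(\bu^T\by)\,\bu=\lambda\by-\bR\by=\max\{\theta,0\}\,\by+o(N).
\end{align*}
Taking norms shows that $|\bu^T\by|\to1$ if $p<p^*$ and $\bu^T\by\to0$ if $p>p^*$. This is the phase transition in normalized form, for every $\epsilon$. It remains to sharpen the two limits to (\ref{eq_sub}) and (\ref{eq_super}).

\emph{Sub-critical regime.} Let $p<p^*$ and $\bG=\bB/\theta$. Applying (\ref{eq_degree}) to
\begin{align*}
\bB\bu=\bA\bu-\frac{\be^T\bA\bu}{\be^T\bA\be}\,\bA\be
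\end{align*}
shows that each entry differs from that of $F(\bM)\bu=\theta\bu$ by $o(N/\sqrt n)$. Thus $\|\bG\bu-\bu\|_\infty=o(n^{-1/2})$. The absolute values in row $i$ of $\bB$ sum to at most $2d_i$, and $\max_id_i=O(N)$ by (\ref{eq_degree}). So $\bG$ increases $\|\cdot\|_\infty$ by at most a bounded factor, and for every fixed $k$,
\begin{align*}
\|\bG^k\bu-\bu\|_\infty\le\sum_{j=0}^{k-1}\|\bG^j(\bG\bu-\bu)\|_\infty=o(n^{-1/2}).
\end{align*}
On the other hand, apart from the eigenvalue belonging to $\by$, all eigenvalues of $\bG$ are $O(N^{-1/3})$ by (\ref{eq_rankone}). Hence $\|\bG^k\bu-\alpha\by\|=O(N^{-k/3})$ for some scalar $\alpha$. Fix $k$ with $(1-\epsilon)k>3/2$; for $\epsilon=0$, take $k=2$. Then $\|\alpha\by-\bu\|_\infty=o(n^{-1/2})$. Since $\by$ and $\bu$ are unit vectors, $|\alpha|\to1$, and (\ref{eq_sub}) follows.

\emph{Super-critical regime.} Let $p>p^*$ and $\epsilon=0$. The matrix
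\begin{align*}
\bT=(\lambda\bI-\bW)/\sqrt n
\end{align*}
has bounded norm by (\ref{eq_norm}) and (\ref{eq_weyl}). With $t=\be^T\bA\by/\be^T\bA\be=O(1)$, the eigenvector equation is $\bA(\by-t\be)=\lambda\by$, that is,
\begin{align}
\label{eq_h}
\bh:=\frac{\bM(\by-t\be)}{\sqrt n}=\bT\by+\frac{t\,\bW\be}{\sqrt n}.
\end{align}
So $\bh$ lies in $S$ and has bounded norm. Both eigenvalues of $\bM|_S$ have modulus of exact order $n$, because they are $O(n)$ and their product is $n_1n_2(p_1p_2-p^2)$. The projection of $\by-t\be$ onto $S$ is $(\bu^T\by)\bu-t\be$, and therefore
\begin{align}
\label{eq_reduce}
|\bu^T\by|+|t|=O(\|\bh\|/\sqrt n).
\end{align}
It thus suffices to show that $\bh\to0$. From (\ref{eq_reduce}) we already have $t\to0$ and $\by^T\bh=(\bu^T\by)(\bu^T\bh)\to0$, so (\ref{eq_h}) gives
\begin{align}
\label{eq_almost}
\bT\by-\bh\to0,\qquad\by^T\bT\by\to0 .
\end{align}
If $\bT$ were positive semidefinite we would be done, because
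\begin{align}
\label{eq_psd}
\|\bX\bx\|^2\le\|\bX\|\;\bx^T\bX\bx\qquad\text{for }\bX\succeq0 .
\end{align}
It nearly is. For $\bx$ orthogonal to $S$ and to $\bd$, (\ref{eq_def}) gives $\bx^T\bW\bx=\bx^T\bB\bx\le\lambda\|\bx\|^2$. Hence, when $\bT=\bT_+-\bT_-$ is split into its positive and negative parts, $\bT_-$ has rank at most three.

To see that $\bT_-$ is negligible on $\bh$, let $L(\bX)=\sum_{i\ne j}h_i\bX_{ij}h_j$ be the off-diagonal part of $\bh^T\bX\bh$. A count of walks, given in Appendix \ref{app_walk}, shows that
\begin{align}
\label{eq_walk}
L\big((\bW/\sqrt n)^k\big)\to0\qquad\text{for each fixed }k\ge0 .
\end{align}
As $\lambda/\sqrt n$ is bounded, $L(q(\bT))\to0$ for every polynomial $q$. Approximate $\max\{-x,0\}$ uniformly by polynomials on an interval containing the spectrum of $\bT$ for all large $n$. Since $|L(\bX)|\le2\|\bh\|^2\|\bX\|$, we obtain $L(\bT_-)\to0$. The diagonal part of $\bh^T\bT_-\bh$ is at most $\|\bh\|_\infty^2\operatorname{tr}\bT_-=O(1/n)$, by the rank bound. So $\bh^T\bT_-\bh\to0$, and $\bT_-\bh\to0$ by (\ref{eq_psd}).

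Now (\ref{eq_almost}) gives, in turn,
\begin{gather*}
\|\bT_-\by\|^2=-\by^T\bT_-\bT\by=-\by^T\bT_-\bh+o(1)\to0,\\
\by^T\bT_+\by=\by^T\bT\by+\by^T\bT_-\by\to0 .
\end{gather*}
By (\ref{eq_psd}), $\bT_+\by\to0$ as well. Thus $\bT\by\to0$, so $\bh\to0$. This proves (\ref{eq_super}) and completes the proof of the theorem.

\section{Performance Evaluation}

Simulations of the transition can be found in \cite{ChenHero}. Here we record what the limits imply for the output of the method.

For $p<p^*$, the uniform convergence in (\ref{eq_sub}) shows that almost surely, for all large $n$, the signs of $\by$ classify every node correctly.

For fixed probabilities with $p>p^*$, no cut of the entries of $\by$ at a level $\tau$ recovers the communities when $n$ is large. This covers both the sign rule and K-means with two clusters. Indeed, a separating level would lie between the means of $\by_1$ and $\by_2$, so $n\tau\to0$ by (\ref{eq_super}). It would follow that
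\begin{align*}
1\le\|\by-\tau\bone_n\|\le\|\by-\tau\bone_n\|_1=\sum_{i=1}^2|\by_i^T\bone_{n_i}-n_i\tau|\to0,
\end{align*}
a contradiction. Chen and Hero describe the failure by saying that each community carries entries of both signs. Appendix \ref{app_sign} confirms this for $p<1$.

The failure is specific to the leading eigenvector. When $p>p^*$, our sub-critical argument applies unchanged to the eigenvector of the smallest eigenvalue of $\bB$, whose signs therefore recover the communities exactly.

\section{Conclusion}

The threshold $p^*=\sqrt{p_1p_2}$ is the point at which $\det(\bM|_S)$ changes sign. It is universal because the community sizes enter this determinant only through the positive factor $n_1n_2$. The sharp limits of the eigenvector follow from the power method on one side of the threshold and from positivity on the other.

\appendix

\section{Proof of (\ref{eq_norm}) and (\ref{eq_degree})}
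\label{app_conc}

These arguments are classical \cite{Vershynin18,Furedi81}. Let $\bDelta=\bA-\mathbb{E}\bA$. It differs from $\bW$ by a diagonal matrix of norm at most $1$, so it suffices to bound $\bDelta$. Its diagonal is zero. Its entries above the diagonal are independent and centered, lie in intervals of length $1$, and have variance at most $n^{-\epsilon}$. Each failure probability below is summable in $n$, so the Borel--Cantelli lemma gives the almost sure statements.

Let $\epsilon=0$. By comparing volumes, the unit sphere has a $\frac14$-net of at most $9^n$ points, and $\|\bDelta\|\le2\max|\bx^T\bDelta\bx|$ over such a net. For a unit vector $\bx$, the sum $\bx^T\bDelta\bx=\sum_{i<j}2x_ix_j\bDelta_{ij}$ has independent terms whose squared ranges add up to at most $2$. Hoeffding's inequality gives $\Pr(|\bx^T\bDelta\bx|>s)\le2e^{-s^2}$. Hence $\Pr(\|\bDelta\|>4\sqrt n)\le2\cdot9^ne^{-4n}$.

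Let $\epsilon>0$, and expand $\mathbb{E}\operatorname{tr}\bDelta^{2k}$ over closed walks, with $k$ fixed. A walk contributes only if it uses each of its edges at least twice. It then has $m\le k$ edges and at most $m+1$ nodes, and contributes at most $n^{-\epsilon m}$ in absolute value. The total is $O(nN^k)$, so $\Pr(\|\bDelta\|>N^{2/3})=O(nN^{-k/3})$. This is summable for $k$ large, which proves (\ref{eq_norm}).

Finally, each of the $2n$ sums $\sum_{j\in V_a}\bDelta_{ij}$ has variance at most $N$. By Bernstein's inequality its modulus exceeds $s$ with probability at most $2\exp[-s^2/(2N+2s/3)]$. Take $s=N^{2/3}$ and a union bound. Since $\be$ and $\bu$ are constant on each community with entries $O(n^{-1/2})$, (\ref{eq_degree}) follows.

\section{Proof of (\ref{eq_walk})}
\label{app_walk}

The case $k=0$ is trivial. For $k\ge1$ we may replace $\bW$ by $\bDelta$, since by (\ref{eq_norm}) this changes $(\bW/\sqrt n)^k$ by $O(n^{-1/2})$ in norm. The vector $\bh$ is constant on each community with entries $O(n^{-1/2})$. It therefore suffices to show, for $a,b\in\{1,2\}$, that almost surely
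\begin{align*}
Z:=\sum_{i\in V_a,~j\in V_b,~i\ne j}(\bDelta^k)_{ij}=o(n^{k/2+1}).
\end{align*}
Expand $\mathbb{E}Z^4$ over quadruples of walks of length $k$, each walk having distinct endpoints. A quadruple contributes at most $1$ in absolute value, and contributes nothing unless every edge in its union is used at least twice.

In that case, a connected component of the union made of $r$ walks has at most $rk/2$ edges, hence at most $rk/2+1$ nodes. For $r=1$ the bound on nodes is strict: equality would require every edge to be used exactly twice, and such a walk is closed because all its degrees are even. So for every $r\ge1$ the component has at most $r(k+1)/2$ nodes, and the union has at most $2k+2$.

It follows that $\mathbb{E}Z^4=O(n^{2k+2})$. For each $\delta>0$, Markov's inequality gives $\Pr(|Z|>\delta n^{k/2+1})=O(n^{-2})$, and the Borel--Cantelli lemma finishes the proof.

\section{Signs within Each Community}
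\label{app_sign}

This appendix is not used in the proof of (\ref{eq_value})--(\ref{eq_super}). Let $\epsilon=0$ and $p^*<p<1$. We show that $\by_1$ has entries of both signs for all large $n$; the argument for $\by_2$ is symmetric. (Some restriction is needed: if $p=1$ and $p_1=0$, then $\by_1$ is constant whenever $\lambda\ne0$.)

Suppose the claim fails along a subsequence. There $\|\by_1\|\le|\by_1^T\bone_{n_1}|\to0$, so $\by$ approaches the set of unit vectors in $S^\perp$ supported on $V_2$. Let $\bx$ maximize $\bx^T\bW\bx$ over this set, choosing it as a function of the edges inside $V_2$. By (\ref{eq_almost}), $\bx^T\bT\bx\le o(1)$. Let $\bP$ be the orthogonal projection onto $S^\perp$. We have $\|\bP(\bW-\bB)\bP\|\le\|\bW\|^2/\be^T\bA\be=O(1)$, so (\ref{eq_def}) gives $\bP\bT\bP\succeq-o(1)\bI$. Then (\ref{eq_psd}) yields $\bP\bT\bx\to0$.

Given $\bx$, however, the variables $\xi_i=(\bW\bx)_i$, $i\in V_1$, are independent and centered, with variance $p(1-p)$. By Hoeffding's inequality, $\Pr(|\xi_i|>s)\le2e^{-2s^2}$. The averages of $\xi_i$ and of $\xi_i^2$ thus have fourth central moments $O(n^{-2})$, and converge almost surely to $0$ and $p(1-p)$. With $\bar\xi$ denoting the first average,
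\begin{align*}
\|\bP\bT\bx\|^2\ge\frac1n\sum_{i\in V_1}(\xi_i-\bar\xi)^2\to\frac{c\,p(1-p)}{1+c}>0,
\end{align*}
a contradiction.

\end{document}
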